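# OPTIMAL RATES FOR THE LASSO GENERALIZED REGRESSION ESTIMATOR OVER A CLASS OF DEPENDENT SAMPLING DESIGNS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The generalized regression estimator with Lasso coefficients is known to be asymptotically equivalent to its oracle version when $s\log p=o(n^{1/2})$, where $n$ is the sample size, $p$ is the number of covariates, and $s$ is the sparsity. We find the optimal rate of this approximation over a class of noninformative designs. In this class, the normalized weights are essentially a bounded function of the covariates, and Horvitz–Thompson estimators satisfy a Bernstein inequality. Suppose the data are sub-Gaussian, the covariance matrix is well conditioned, $p\to\infty$, and $s\log p=o(n)$. With a suitable penalty, we show that $s^3\log p=o(n^2)$ suffices under a correct linear model, and that $s=o(n^{1/2})$ suffices under misspecification. If also $s\le p^{1/2-\alpha}$ for some $\alpha>0$ and the population size is at least $n^2$, both rates are minimax optimal over the class. No estimator computed from the sample, the first-order inclusion probabilities, and the covariate totals improves them uniformly, even with cross-fitting.

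*Key words and phrases:* High dimension, Lasso, minimax rate, model-assisted, oracle equivalence, unequal probability sampling.

## 1. Introduction

Population totals of many covariates are often available when a survey is analyzed. The generalized regression (GREG) estimator of Cassel, Särndal and Wretman (1976) uses them to adjust the Horvitz–Thompson estimator. Its benchmark is the oracle estimator, which makes the same adjustment with the true regression coefficient. When covariates are numerous, the coefficient can be estimated by the Lasso (McConville et al. (2017)). Ta, Shao, Li and Wang (2020, Theorem 2) showed that the standardized difference between the resulting estimator and the oracle is $O_p(n^{-1/2}s\log p)$, whether or not the linear model is correct. Bloniarz et al. (2016) require the same order of sparsity in randomized experiments.

Weaker sparsity conditions have been obtained by exploiting independence. Wager et al. (2016) showed that $s\log p=o(n)$ suffices in randomized experiments with Gaussian data. For other distributions they used cross-fitting; see also Zhang and Bradic (2022). In a survey, however, the folds of a sample are usually dependent. An et al. (2026) developed cross-fitting for designs that admit conditionally independent folds. They also proved that, on a symmetric support, uniformly random folds have this property exactly when the design is exponential given its size. It is therefore natural to ask what can be achieved when all we know about the design is that its Horvitz–Thompson estimators are well concentrated.

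We answer this question for sub-Gaussian data, regular weights, and a well-conditioned covariance matrix, in the range $s\log p=o(n)$. Our first result replaces the rate $n^{-1/2}s\log p$ by

$$
r_1=\Big(\frac{s\log p}{n}\Big)^{1/2}\Big(1+\frac{s}{n^{1/2}}\Big)
\qquad\text{and}\qquad
r_2=\Big(\frac{s\log p}{n}\Big)^{1/2}+\frac{s}{n^{1/2}}
\tag{1.1}
$$

under a correct and a misspecified model, respectively. The estimator is unchanged, and the design may depend on the covariates. Our second result shows that, when $s\le p^{1/2-\alpha}$ and the population has at least $n^2$ units, these rates are optimal among all estimators that use the same information. Thus the limit $s^3\log p=o(n^2)$ belongs to the estimation problem over this class of designs. Neither sample splitting nor bias correction can remove it.

The upper bound compares the Lasso with a Lasso based on the population covariance matrix. This idea is due to Javanmard and Montanari (2018) and Bellec and Kuchibhotla (2019), who considered independent observations. A rate of the form $r_1$ appears in Bellec and Zhang (2022), for the debiased Lasso with independent Gaussian covariates. To handle dependent designs, we make the comparison estimator exactly independent of the covariates and the selected sample. We do this by a Gaussian coupling on a nonrandom set of $O(s)$ coordinates, adapting the method of Bonis (2020).

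Section 2 describes the setting, Section 3 gives the upper bounds, and Section 4 gives the lower bounds. All proofs are in the Supplementary Material that follows Section 5.

## 2. The Estimator and the Sampling Design

Let $(x_i,y_i)$, for $i\in U=\{1,\dots,N\}$, be independent copies of $(x,y)$. The vector $x\in R^p$ has mean zero, as is implied by assumption (A4) of Ta et al. (2020), and a positive-definite covariance matrix $\Sigma$. Write

$$
y_i=\mu+\beta^Tx_i+\epsilon_i,\qquad \mu=E(y),\quad \beta=\Sigma^{-1}E(xy).
$$

This defines $\epsilon_i$ and does not presume a linear regression function.

The sample $S$ is conditionally independent of the $y_i$ given $x_U=(x_i)_{i\in U}$. Its inclusion probabilities are $\pi_i=P(i\in S\mid x_U)$, and its expected size is $n$. All distributions may change as $n\to\infty$. Probabilities refer to the model and the design jointly.

Put $Y=\sum_Uy_i$ and $X=\sum_Ux_i$. Let $\hat Y_{\rm ht}=\sum_Sy_i/\pi_i$, $\hat X_{\rm ht}=\sum_Sx_i/\pi_i$, and $\hat N=\sum_S1/\pi_i$. Let $\hat\beta$ be any minimizer of

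$$
\frac1{2N}\sum_{i\in S}\frac{\{y_i-b^T(x_i-\hat X_{\rm ht}/\hat N)\}^2}{\pi_i}+\lambda\|b\|_1 .
\tag{2.1}
$$

Ta et al. (2020) write $2n$ in place of $2N$, which only rescales $\lambda$. The Lasso GREG estimator and the oracle estimator of $Y$ are

$$
\hat Y_{\ell_1}=\hat Y_{\rm ht}+\hat\beta^T(X-\hat X_{\rm ht}),\qquad
\hat Y^*=\hat Y_{\rm ht}+\beta^T(X-\hat X_{\rm ht}).
$$

For any estimator $\hat Y$, define

$$
R(\hat Y)=n^{1/2}(\hat Y-\hat Y^*)/N .
$$

We call $\hat Y$ *oracle-equivalent* if $R(\hat Y)=o_p(1)$. When $\hat Y^*-Y$ has its usual exact order $N/n^{1/2}$, $R(\hat Y_{\ell_1})$ has the order of the relative error in (3.5) of Ta et al. (2020).

Write $P_nf=N^{-1}\sum_Sf(x_i,y_i)/\pi_i$, and let $c_0\ge1$ be a fixed constant. We use two design conditions.

**(C1)** $\pi_i\ge n/(c_0N)$ for all $i$. There is a nonrandom function $q\ge1/c_0$ with $Eq(x)=1$ such that $\max_{i\in U}|nq(x_i)/(N\pi_i)-1|=O_p(n^{-1/2})$.

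**(C2)** For every nonrandom $f$ with $E\exp|f(x,y)|\le2$, and every $0<t\le n$,

$$
P\{|P_nf-Ef|>c_0(t/n)^{1/2}\}\le c_0e^{-t}.
$$

Condition (C1) covers equal probabilities, and probabilities proportional to a size measure $q(x_i)$ that is bounded away from zero and infinity. Condition (C2) concerns one fixed survey variable at a time. The following standard argument verifies it for many designs.

**Proposition 1.** *Condition* (C2) *holds, possibly with a larger $c_0$, in either of the following cases.*

(a) *The sample is independent of the population values, $|S|=n$, and $\pi_i=n/N$.*

(b) *$\pi_i\ge n/(c_0N)$ for all $i$ and, for every $A\subset U$,*

$$
P(A\subset S\mid x_U)\le\prod_{i\in A}\pi_i,\qquad P(A\cap S=\emptyset\mid x_U)\le\prod_{i\in A}(1-\pi_i).
$$

The displayed inequalities hold for all negatively associated designs. Examples are Poisson, stratified simple random, rejective, Sampford, and pivotal sampling (Dubhashi, Jonasson and Ranjan (2007); Brändén and Jonasson (2012)).

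## 3. Rates for the Lasso Generalized Regression Estimator

Let $\|\cdot\|$ denote the Euclidean or spectral norm, and let $\|u\|_\Sigma^2=u^T\Sigma u$. The restricted eigenvalue constant $K$ (Bickel, Ritov and Tsybakov (2009)) is defined by

$$
K^{-1}=\min\big\{\|u\|_\Sigma/\|u_J\|:\ |J|\le s,\ u\ne0,\ \|u_{J^c}\|_1\le3\|u_J\|_1\big\}.
$$

Put $k=\max(1,sK^2)$.

**Theorem 1.** *There is a constant $d_0$, depending only on $c_0$, with the following property. Assume* (C1)–(C2) *and*

**(C3)** *$\|\Sigma\|\le c_0$, $E\exp(u^Tx)\le\exp(c_0\|u\|_\Sigma^2)$ for all $u\in R^p$, and $E\exp(t\epsilon)\le\exp(c_0t^2)$ for all real $t$;*

**(C4)** *$\beta$ has at most $s$ nonzero components, $p\to\infty$, and $\lambda$ is nonrandom, with $\lambda\ge d_0(n^{-1}\log p)^{1/2}$ and $k\lambda^2\to0$.*

(i) *Suppose the linear model is correct, in the sense that $E(\epsilon\mid x)=0$, $\mathrm{var}(\epsilon\mid x)\ge1/c_0$, and $E\{\exp(t\epsilon)\mid x\}\le\exp(c_0t^2)$ for all $t$. Then*

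$$
R(\hat Y_{\ell_1})=O_p\{k^{1/2}\lambda\,(1+n^{-1/2}k)\}.
\tag{3.1}
$$

(ii) *Whether or not the linear model is correct,*

$$
R(\hat Y_{\ell_1})=O_p(k^{1/2}\lambda+n^{-1/2}k).
\tag{3.2}
$$

If $K$ is bounded and $\lambda$ is of order $(n^{-1}\log p)^{1/2}$, these bounds become $r_1$ and $r_2$ in (1.1). Both are of smaller order than $n^{-1/2}s\log p$. For example, let $p$ be a power of $n$. Under a correct model, the permitted sparsity grows from $o(n^{1/2}/\log n)$ to $o\{n^{2/3}/(\log n)^{1/3}\}$. Under misspecification, it grows to $o(n^{1/2})$.

Our assumptions are not identical to those of Ta et al. (2020). They assume that $\pi_i$ is a function of $x_i$ and that $\hat Y_{\rm ht}$ is asymptotically normal, and we use the quantitative conditions (C1) and (C2) instead. Condition (C3) corresponds to their sub-Gaussian assumption when the eigenvalues of $\Sigma$ are bounded away from zero. We allow heteroscedastic errors, but we do not give a numerical value of $d_0$.

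For inference, let $\pi_{ij}$ be the joint inclusion probabilities, with $\pi_{ii}=\pi_i$, and let

$$
v(b)=\sum_{i\in S}\sum_{j\in S}\frac{\pi_{ij}-\pi_i\pi_j}{\pi_{ij}}\,\frac{y_i-b^Tx_i}{\pi_i}\,\frac{y_j-b^Tx_j}{\pi_j}.
$$

The usual confidence interval remains valid in the enlarged range of sparsity.

**Corollary 1.** *Assume* (C1)–(C4), *$\mu=O(1)$, and $\max_{i\neq j}|1-\pi_i\pi_j/\pi_{ij}|=O(n^{-1})$. Then $v(\hat\beta)-v(\beta)=o_p(N^2/n)$. Suppose also that $(\hat Y^*-Y)/v(\beta)^{1/2}$ is asymptotically standard normal, that $N^2/\{nv(\beta)\}=O_p(1)$, and that the applicable rate in Theorem 1 tends to zero. Then $(\hat Y_{\ell_1}-Y)/v(\hat\beta)^{1/2}$ is asymptotically standard normal.*

## 4. Lower Bounds for All Estimators

In this section, an estimator is any measurable, possibly randomized, function of $S$, $\{(x_i,y_i,\pi_i):i\in S\}$, and $X$. It may depend on $n$, $N$, $p$, and $s$. Cross-fitted, debiased, and calibrated estimators computed from these data are all included.

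Let $\mathcal C$ be the set of pairs of a distribution of $(x,y)$ and a design, as in Section 2, that satisfy (C2), (C3), and

$$
\pi_i\equiv n/N,\qquad I\preceq\Sigma\preceq2I,\qquad|\mu|\le1,\qquad\|\beta\|_0\le s.
$$

Let $\mathcal C_{\rm lin}$ be the subset in which $\epsilon$ is normal, independent of $x$, and has variance in $[1,2]$.

**Theorem 2.** *Let $c_0$ exceed a suitable absolute constant, and fix $\alpha\in(0,1/2)$. Suppose that $p\to\infty$, $2\le s\le p^{1/2-\alpha}$, $s\log p=o(n)$, and $N\ge n^2$. There is a $c>0$, depending only on $\alpha$, such that for all large $n$,*

$$
\inf_{\hat Y}\sup_{\mathcal C_{\rm lin}}P\{|R(\hat Y)|\ge cr_1\}\ge\frac13,
\qquad
\inf_{\hat Y}\sup_{\mathcal C}P\{|R(\hat Y)|\ge cr_2\}\ge\frac13 .
$$

Theorem 1 applies along every sequence of members of these classes, so its bounds hold uniformly over them. Hence, under the conditions of Theorem 2, the Lasso GREG estimator with $\lambda=d_0(n^{-1}\log p)^{1/2}$ attains both minimax rates. It needs to know neither $s$ nor whether the model is correct.

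Under the same conditions, a uniformly oracle-equivalent estimator exists over $\mathcal C_{\rm lin}$ if and only if $s^3\log p=o(n^2)$. One exists over $\mathcal C$ if and only if $s=o(n^{1/2})$. Also, $\hat Y^*-Y=O_p(N/n^{1/2})$ uniformly over $\mathcal C$. Therefore, if $s^3\log p/n^2\to\infty$, no estimator of $Y/N$ is even $n^{1/2}$-consistent uniformly over $\mathcal C_{\rm lin}$.

The unfavorable designs are mixtures of Poisson designs, indexed by a random vector $\omega$ with $\|\omega\|^2$ of order $s/n$. The design shifts the sample mean of the strong covariates by $\omega$. It also shifts by $\omega$ the regression of a combination of weak covariates on the strong ones. Each shift is only $O_p(n^{-1/2})$ in any fixed direction, so (C2) holds. Their inner product is of order $s/n$, however. Multiplied by the size of the weak signal, it produces an error that the data cannot reveal.

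Pairing two perturbations in this way is familiar from semiparametric lower bounds (Robins et al. (2009)); here the pairing is produced by the sampling design. We hide the weak covariates by a sparse mixture argument, as in Ingster, Tsybakov and Verzelen (2010) and Cai and Guo (2017). In the misspecified case, we use a rapidly varying regression function, in the spirit of Robins and Ritov (1997).

## 5. Discussion

Theorem 2 concerns performance over a class of designs. It does not apply to a single known design such as simple random sampling, where cross-fitting can tolerate a larger $s$. Nor does it cover estimators that use joint inclusion probabilities or the individual covariates of nonsampled units. It shows that some such information, or a stronger assumption, is needed to pass the thresholds above.

A lower bound on $p$ cannot simply be dropped from Theorem 2. When $p=o(n)$ and the model is correct, Theorem 1 of Ta et al. (2020) gives oracle equivalence for least squares under their covariate conditions, without sparsity. We have not determined the minimax rate when $s>p^{1/2-\alpha}$ or $N<n^2$, although Theorem 1 still applies there. Our results also do not cover a penalty chosen by cross-validation.

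## Supplementary Material

Below, $c$ and $C$ are positive constants that depend only on $c_0$ and may change between occurrences. "With high probability" means with probability tending to one. Let $\|f\|_{\psi_1}=\inf\{L:E\exp(|f|/L)\le2\}$.

We use the following standard facts (Vershynin (2018)).

- The unit sphere in $R^r$ has a $1/4$-net with at most $9^r$ points. The supremum over the sphere of a seminorm, or of the absolute value of a quadratic form, is at most twice its maximum over the net.
- An $L$-Lipschitz function of a standard normal vector deviates from its mean or median by more than $CLt^{1/2}$ with probability at most $2e^{-t}$.
- For the uniform distribution on a sphere of radius $\tau$ in $R^r$, the same holds with $CL\tau(t/r)^{1/2}$.

Put $w_i=n/(N\pi_i)\le c_0$, so that $P_nf=n^{-1}\sum_Sw_if_i$.

### S1. Proof of Proposition 1

Case (a) is Bernstein's inequality, applied conditionally on $S$.

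In case (b), we may assume $f\ge0$ by treating positive and negative parts separately. Let $I_i$ be the sample indicators. For $a\ge0$ write $e^{aI_i}=1+(e^a-1)I_i$, and for $a\le0$ write $e^{aI_i}=e^a+(1-e^a)(1-I_i)$. Expanding the products and using the assumed inequalities gives, for either sign of $\theta$,

$$
E(e^{\theta nP_nf}\mid x_U,y_U)\le\prod_{i\in U}\{1+\pi_i(e^{\theta w_if_i}-1)\}
\le\prod_{i\in U}\Big\{1+\frac nN\big(\theta f_i+c_0\theta^2f_i^2e^{c_0|\theta|f_i}\big)\Big\}.
$$

The last factors are independent. For $|\theta|\le1/(2c_0)$, the expectation is therefore at most $\exp(n\theta Ef+Cn\theta^2)$. Apply Markov's inequality with $\theta=\pm(t/n)^{1/2}/(2c_0)$. ∎

### S2. Lemmas for Theorem 1

Put $\rho=k^{1/2}\lambda$ and $\tau=(k/n)^{1/2}$. For large $n$, we have $n^{-1/2}\le\tau\le\rho\to0$. Define

$$
\hat a=P_n1,\quad m=P_nx,\quad\bar\epsilon=P_n\epsilon,\quad\xi=P_n(x\epsilon),\quad
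\hat\Sigma=P_n(xx^T),\quad\hat C=\hat\Sigma-mm^T/\hat a,
$$

and $D=m-X/N$. By (C2), $\hat a-1$ and $\bar\epsilon$ are $O_p(n^{-1/2})$. Moreover,

$$
R(\hat Y_{\ell_1})=-n^{1/2}D^T(\hat\beta-\beta).
\tag{S.1}
$$

For part (i), let $\sigma^2(x)=\mathrm{var}(\epsilon\mid x)$ and $\Gamma=E\{\sigma^2(x)xx^T/q(x)\}$. For part (ii), let $\Gamma=0$. In both cases $\Gamma\preceq C\Sigma$. For $G\sim N(0,\Gamma/n)$, define

$$
b^\circ=\arg\min_b\Big\{\tfrac12\|b-\beta\|_\Sigma^2-G^Tb+\lambda\|b\|_1\Big\},\qquad
\eta=b^\circ-\beta,\qquad z=(G-\Sigma\eta)/\lambda .
$$

Then $z$ is a subgradient of $\|\cdot\|_1$ at $b^\circ$.

**Lemma 1.** *If $d_0$ is large enough, there is a nonrandom set $T$ with $|T|\le Ck$ such that, with high probability, $\|\eta\|_\Sigma\le2\rho$ and $|z_j|\le1/2$ for all $j\notin T$. On this event, $b^\circ$ vanishes outside $T$.*

*Proof.* With high probability, $\|G\|_\infty\le\lambda/8$. Let $J$ be the support of $\beta$. Since $z^T\eta\ge\|b^\circ\|_1-\|\beta\|_1$,

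$$
\|\eta\|_\Sigma^2=G^T\eta-\lambda z^T\eta\le\tfrac\lambda2\big(3\|\eta_J\|_1-\|\eta_{J^c}\|_1\big).
$$

The definition of $K$ now gives $\|\eta\|_\Sigma\le2\rho$.

For two inputs $G$ and $G'$, monotonicity of the subdifferential gives $\|\eta-\eta'\|_\Sigma\le\|\Sigma^{-1/2}(G-G')\|$. Write $G=n^{-1/2}\Gamma^{1/2}g$, with $g$ standard normal. Each $z_j$ is then a $C/(\lambda n^{1/2})$-Lipschitz function of $g$. Let $\bar z_j$ be its median. Gaussian concentration and a union bound give $\max_j|z_j-\bar z_j|\le1/8$ with high probability.

Take $T=\{j:|\bar z_j|>3/8\}$. On the events above, $|z_j|\le1/2$ outside $T$, and $|(\Sigma\eta)_j|\ge\lambda/8$ on $T$. Hence

$$
|T|\lambda^2/64\le\|\Sigma\eta\|^2\le4c_0k\lambda^2 .
$$

Because $T$ is nonrandom and the intersection of these events has positive probability, $|T|\le256c_0k$. ∎

Let $\Pi$ be the $\Sigma$-orthogonal projection onto the vectors supported on $T$. Let $u_j$ be the image of the $j$th coordinate vector under $I-\Pi$, so that $\|u_j\|_\Sigma^2\le c_0$. Define the seminorms

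$$
|h|_T=\|\Sigma_{TT}^{-1/2}h_T\|,\qquad|h|_\perp=\max_{j\notin T}|u_j^Th|,
$$

taking either to be zero if its index set is empty. Every vector $\Delta$ equals $\Pi\Delta+\sum_{j\notin T}\Delta_ju_j$. Therefore

$$
|h^T\Delta|\le|h|_T\|\Delta\|_\Sigma+|h|_\perp\|\Delta_{T^c}\|_1 .
\tag{S.2}
$$

Write $\tilde x=\Sigma_{TT}^{-1/2}x_T$.

**Lemma 2.** (a) *Suppose $V=V(x,y)\in R^p$ satisfies $\|u^TV\|_{\psi_1}\le L\|u\|_\Sigma$ for all $u$. Then $|P_nV-EV|_T=O_p(L\tau)$, and $|P_nV-EV|_\perp\le CL(n^{-1}\log p)^{1/2}$ with high probability, uniformly over such $V$.*

(b) *If $|\phi(x)|\le C$, then $\|P_n(\phi\tilde x\tilde x^T)-E(\phi\tilde x\tilde x^T)\|=O_p(\tau)$.*

(c) *With high probability, $u^T\hat Cu\ge\frac12\|u\|_\Sigma^2-C\lambda^2\|u_{T^c}\|_1^2$ for all $u\in R^p$.*

*Proof.* Parts (a) and (b) follow from (C2) by a union bound. The union is over a net of size $9^{|T|}$, or over the vectors $u_j$ with $t=2\log p$.

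For (c), let $l=\lfloor cn/\log p\rfloor$, which tends to infinity. Consider the subspaces of vectors supported on $T\cup J$, with $|J|\le l$. Their $\Sigma$-unit spheres have nets with at most $(p+1)^l9^{|T|+l}$ points in total. Apply (C2) to $u^Tx$ and $(u^Tx)^2$ at these points, with $t$ a small multiple of $n$. If $c$ is small enough, then with high probability

$$
\tfrac12\|u\|_\Sigma^2\le u^T\hat Cu\le2\|u\|_\Sigma^2
$$

on all these subspaces. In particular, the entries of $B=\hat C-\Sigma/2$ are bounded by $C$.

We extend the bound by Maurey's sampling argument, as in Oliveira (2016). Given $u$ with $u_{T^c}\neq0$, draw $j\notin T$ with probability $|u_{(j)}|/\|u_{T^c}\|_1$, where $u_{(j)}$ is the $j$th component of $u$. Form $\|u_{T^c}\|_1\,\mathrm{sign}(u_{(j)})$ times the $j$th coordinate vector. Let $\bar V$ be the average of $l$ independent such vectors. Then $E\bar V=u_{T^c}$, and

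$$
0\le E\{(u_T+\bar V)^TB(u_T+\bar V)\}\le u^TBu+C\|u_{T^c}\|_1^2/l .
$$

Since $1/l\le C\lambda^2$, part (c) follows. ∎

Let $\mathcal W_2$ denote the quadratic Wasserstein distance. The next proof follows the exchangeable-pair method of Bonis (2020).

**Lemma 3.** *Let $e_i$ be independent, with mean zero, variance one, and $E\exp(te_i)\le\exp(Ct^2)$. Let nonrandom $a_i\in R^r$ satisfy $\sum a_ia_i^T=I$ and $\max\|a_i\|^2\le h\le1$. Put $W=\sum a_ie_i$ and $\Theta=\sum_{i,j}|a_i^Ta_j|^3$. Then*

$$
\mathcal W_2\{W,N(0,I)\}\le C\{(rh)^{1/2}+\Theta^{1/2}\log(2/h)\}.
$$

*Proof.* Let $Z\sim N(0,I)$ be independent of $W$. By Otto and Villani (2000), the distance is at most $\int_0^\infty\mathcal I_t^{1/2}dt$. Here $\mathcal I_t$ is the Fisher information of $e^{-t}W+(1-e^{-2t})^{1/2}Z$ relative to $N(0,I)$; see also Bonis (2020, Section 3).

Put $u=e^{2t}-1$ and $V=W+u^{1/2}Z$. The relative score is $e^{-t}E(W-u^{-1/2}Z\mid V)$. Thus

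$$
\mathcal W_2\le\int_0^\infty\frac{\psi(u)\,du}{2(1+u)^{3/2}},\qquad
\psi(u)^2=E\|E(W-u^{-1/2}Z\mid V)\|^2\le r(1+u^{-1}).
\tag{S.3}
$$

Let $e_i'$ be independent copies of the $e_i$. Set

$$
d_i=e_i'-e_i,\qquad
L_i=\exp\Big(\frac{d_ia_i^TZ}{u^{1/2}}-\frac{d_i^2\|a_i\|^2}{2u}\Big),\qquad
M_i=L_i-1-\frac{d_ia_i^TZ}{u^{1/2}} .
$$

For bounded $\varphi$, a Gaussian shift followed by the exchange of $e_i$ and $e_i'$ gives

$$
E\{d_iL_i\varphi(V)\}=E\{d_i\varphi(V+d_ia_i)\}=-E\{d_i\varphi(V)\}=E\{e_i\varphi(V)\}.
$$

Hence $E(e_i\mid V)=\frac12E\{d_i(L_i-1)\mid V\}$, and

$$
E(W-u^{-1/2}Z\mid V)=E\Big\{u^{-1/2}\sum_i(d_i^2/2-1)a_ia_i^TZ+\tfrac12\sum_id_iM_ia_i\ \Big|\ V\Big\}.
$$

The first term in braces has second moment at most $Cu^{-1}\sum\|a_i\|^4\le Crh/u$.

For the second term, integration over $Z$ gives $E(M_iM_j\mid e,e')=e^\kappa-1-\kappa$, where $\kappa=d_id_ja_i^Ta_j/u$. Its second moment is therefore at most

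$$
u^{-2}\sum_{i,j}|a_i^Ta_j|^3\,E\{|d_id_j|^3\exp(|d_id_j|h/u)\}.
$$

This is at most $C\Theta/u^2$ when $u\ge C_1h$, for a large enough constant $C_1$. Thus $\psi(u)\le C\{(rh/u)^{1/2}+\Theta^{1/2}/u\}$ for $u\ge C_1h$. Use the bound on $\psi$ in (S.3) for $u<C_1h$, and integrate. ∎

**Lemma 4.** *Under the conditions of part* (i), *the vector $G$ can be constructed, on an extended probability space, so that it is independent of $(x_U,S)$ and*

$$
|\xi-G|_T=O_p\{n^{-1/2}(1+n^{-1/2}k)\}.
$$

*Proof.* Assume $T$ is nonempty. We have $n^{1/2}\Sigma_{TT}^{-1/2}\xi_T=\sum_Sa_ie_i$, where

$$
a_i=n^{-1/2}w_i\sigma(x_i)\tilde x_i,\qquad e_i=\epsilon_i/\sigma(x_i).
$$

Given $(x_U,S)$, the $e_i$ satisfy the conditions of Lemma 3. We bound the relevant functions of the $a_i$ in turn.

*Covariance.* Put $\hat H=\sum_Sa_ia_i^T$ and $H=E(\sigma^2\tilde x\tilde x^T/q)$. Condition (C1) and Lemma 2(b) give $\|\hat H-H\|=O_p(\tau)$. For a unit vector $u$,

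$$
E\{(u^T\tilde x)^2/q\}\ge(E|u^T\tilde x|)^2/Eq\ge c,
$$

because $u^T\tilde x$ has variance one and a bounded fourth moment. So $cI\preceq H\preceq CI$. It follows that the Frobenius norm of $\hat H^{1/2}-H^{1/2}$ is $O_p(k^{1/2}\tau)=O_p(n^{-1/2}k)$.

*Largest term.* A net argument gives $P\{\|\tilde x\|^2>C(k+t)\}\le e^{-t}$. Hence $f=\{\|\tilde x\|^2-C(k+\log n)\}_+$ has a bounded $\psi_1$-norm and mean $O(1/n)$. By (C2), $\sum_Sw_if_i=O_p(n^{1/2})$. By choosing a constant $L\ge1$ large, we can therefore ensure that

$$
\max_{i\in S}\|a_i\|^2\le h:=L(k+n^{1/2})/n
$$

with probability arbitrarily close to one. We work on this event. Note that $h\to0$.

*Third moments.* For a unit vector $u$, let $f_u=\min\{|u^T\tilde x|^3,(nh)^{1/2}(u^T\tilde x)^2\}$. Then

$$
\sum_S|u^Ta_i|^3\le Cn^{-1/2}P_nf_u,\qquad Ef_u\le C,\qquad\|f_u\|_{\psi_1}\le C(nh)^{1/2}.
$$

The cube root of the first sum is a seminorm in $u$. Applying (C2) on a net gives

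$$
\sup_{\|u\|=1}\sum_S|u^Ta_i|^3=O_p(n^{-1/2}+h^{1/2}\tau)=O_p(h).
$$

For the vectors $\hat H^{-1/2}a_i$, we obtain $\Theta=O_p(h)\sum_S\|\hat H^{-1/2}a_i\|^3=O_p(kh^{3/2})$.

*Coupling.* Apply Lemma 3 to $\hat H^{-1/2}a_i$, with $Ch$ in place of $h$. The conditional $\mathcal W_2$-distance between $\sum_Sa_ie_i$ and $N(0,H)$ is

$$
O_p\big[(kh)^{1/2}\{1+h^{1/4}\log(2/h)\}+n^{-1/2}k\big]=O_p(1+n^{-1/2}k).
$$

Choose an optimal coupling measurably in $(x_U,S)$ (Villani (2009, Corollary 5.22)). Let $n^{1/2}\Sigma_{TT}^{-1/2}G_T$ be its Gaussian component. Generate $G_{T^c}$ from its conditional distribution given $G_T$ under $N(0,\Gamma/n)$. The conditional distribution of $G$ given $(x_U,S)$ is then $N(0,\Gamma/n)$, which proves the independence. ∎

### S3. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Take $G$ from Lemma 4 in part (i), and $G=0$ in part (ii). In both cases, $\eta$ is independent of $(\hat\Sigma,m,D)$.

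The negative gradient of the quadratic term of (2.1) at $b^\circ$ is $\xi-m\bar\epsilon/\hat a-\hat C\eta$. Write it as $\lambda z+g$, where

$$
g=(\xi-G)-(\hat\Sigma-\Sigma)\eta-m(\bar\epsilon-m^T\eta)/\hat a .
$$

Condition on $\eta$, with $\|\eta\|_\Sigma\le2\rho$. Lemma 2(a), applied to $V=xx^T\eta$, gives

$$
|(\hat\Sigma-\Sigma)\eta|_T=O_p(\rho\tau),\qquad|(\hat\Sigma-\Sigma)\eta|_\perp=o_p(\lambda).
$$

Similarly, (C2) and $N\ge n$ give

$$
m^T\eta=O_p(\rho n^{-1/2}),\qquad D^T\eta=O_p(\rho n^{-1/2}).
\tag{S.4}
$$

Next, apply Lemma 2(a) unconditionally to $V=x$ and $V=x\epsilon$, and use the analogous bounds for the average $X/N$. Each of $m$, $D$, and $\xi$ then has $|\cdot|_T=O_p(\tau)$, and has $|\cdot|_\perp\le C\lambda/d_0$ with high probability. The last bound also holds for $G$.

Hence, for $d_0$ large, $|g|_\perp\le\lambda/4$ with high probability. Also, $\delta=|g|_T$ satisfies

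$$
\delta=O_p\{\rho\tau+n^{-1/2}(1+n^{-1/2}k)\}\ \text{ in part (i)},\qquad
\delta=O_p(\tau)\ \text{ in both parts}.
\tag{S.5}
$$

Put $\Delta=\hat\beta-b^\circ$ and $\ell=\|\Delta_{T^c}\|_1$. By Lemma 1, with high probability

$$
\|\hat\beta\|_1-\|b^\circ\|_1\ge z^T\Delta+\ell/2 .
$$

Compare (2.1) at $\hat\beta$ and at $b^\circ$, and use (S.2). This gives

$$
\tfrac12\Delta^T\hat C\Delta+\tfrac12\lambda\ell\le g^T\Delta\le\delta\|\Delta\|_\Sigma+\tfrac14\lambda\ell .
$$

As $\hat C$ is nonnegative definite, $\lambda\ell\le4\delta\|\Delta\|_\Sigma$. Lemma 2(c) then yields

$$
\tfrac14\|\Delta\|_\Sigma^2\le\delta\|\Delta\|_\Sigma+C\delta^2\|\Delta\|_\Sigma^2 .
$$

Since $\delta=o_p(1)$, with high probability

$$
\|\Delta\|_\Sigma\le8\delta,\qquad\lambda\ell\le32\delta^2,\qquad\Delta^T\hat C\Delta\le16\delta^2 .
\tag{S.6}
$$

By (S.2), both $D^T\Delta$ and $m^T\Delta$ are $O_p(\tau\delta+\delta^2)=O_p(\tau\delta)$. Together with (S.1) and (S.4), this shows that

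$$
R(\hat Y_{\ell_1})=O_p(\rho+k^{1/2}\delta).
$$

Substituting (S.5), and using $\tau\le\rho$, proves (3.1) and (3.2). ∎

*Proof of Corollary 1.* By independence and (C2), $\eta^T\hat\Sigma\eta=O_p(\rho^2)$. By (S.6),

$$
\Delta^T\hat\Sigma\Delta=\Delta^T\hat C\Delta+(m^T\Delta)^2/\hat a=O_p(\rho^2).
$$

Let $r(b)$ be the vector with entries $(y_i-b^Tx_i)/\pi_i$, for $i\in S$. Since $\pi_i^{-1}\le c_0N/n$, we have $\|r(\beta)\|^2=O_p(N^2/n)$ and $\|r(\hat\beta)-r(\beta)\|^2=O_p(\rho^2N^2/n)$.

Now $v(b)=r(b)^T\Omega r(b)$, where the symmetric matrix $\Omega$ has absolute row sums at most $1+O(|S|/n)=O_p(1)$. Thus $v(\hat\beta)-v(\beta)=O_p(\rho N^2/n)$. The last assertion follows from Slutsky's theorem. ∎

### S4. Proof of Theorem 2

The notation is reset in this section, except for $P_n$, $\hat a$, and $D$. Constants $C$ are absolute, and $n$ is large. Put

$$
k=\lfloor s/2\rfloor,\quad T=\{1,\dots,k\},\quad\tau^2=\frac kn,\quad
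\rho^2=\frac{\alpha k\log p}{2n},\quad\sigma^2=\frac1{1-\rho^2}.
$$

Then $\rho\to0$ and $\tau/\rho\to0$. Let $\nu$ be the uniform distribution on the sphere of radius $\tau$ in $R^k$.

**Step 1: three population models.** Let $z\sim N(0,I_k)$, $Z\sim N(0,I_{p-k})$, and $e\sim N(0,\sigma^2)$ be independent. Fix $\gamma\in R^k$. For $\omega$ on the sphere, define a distribution $Q_\omega$ of $(x,y)$ by

$$
x_T=\omega+z,\qquad y=(\gamma+\kappa\omega)^Tx_T+e,
\tag{S.7}
$$

with $\kappa$ and $x_{T^c}$ specified below. The population distribution is $Q=\int Q_\omega\,d\nu(\omega)$.

*Model 0.* Take $\kappa=0$ and $x_{T^c}=Z$. Then $\beta=(\gamma,0)$ and $\epsilon=e$.

*Model 1.* Let $v\in R^{p-k}$ have $k$ entries equal to $k^{-1/2}$ and all other entries zero. Take $\kappa=\rho$ and

$$
x_{T^c}=Z+(\omega^Tz+\rho e)v .
$$

Put $u^\circ=v^TZ+\rho e\sim N(0,\sigma^2)$ and $u=v^Tx_{T^c}=\omega^Tz+u^\circ$. Then

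$$
y=\rho\tau^2+\gamma^Tx_T+\rho u+\epsilon,\qquad\epsilon=e-\rho u^\circ .
$$

The variable $\epsilon$ is standard normal. It is uncorrelated with $u^\circ$, $z$, and $(I-vv^T)Z$, and hence independent of $x$. So the linear model holds under $Q$, with $\beta=(\gamma,\rho v)$.

*Model 2.* Take $\kappa=1$ and $u=\omega^Tz+e$. Let $F$ be the distribution function of $u\sim N(0,\tau^2+\sigma^2)$. Fix an integer $M$ and numbers $\theta_0,\dots,\theta_{M-1}\in[0,1)$. Let $J$ be independent of the other variables and uniform on $\{0,\dots,M-1\}$. Take $x_{T^c}=Z$, except that

$$
x_p=\Phi^{-1}\big([J+\mathrm{frac}\{F(u)+\theta_J\}]/M\big).
$$

Here $\Phi$ is the standard normal distribution function, and frac is the fractional part. Then $x_p$ is standard normal, $u$ is a function of $x_p$, and $y=\tau^2+\gamma^Tx_T+u$.

As $M\to\infty$, the $L^2$-distance between $x_p$ and $E(x_p\mid J)$ tends to zero, uniformly in the $\theta_j$. We can therefore choose $M\ge N^3$ so large that $|E(ux_p)|\le1/n$.

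In all three models, the symmetry $(\omega,z)\mapsto(-\omega,-z)$ shows that $x_T$ is uncorrelated with $x_{T^c}$ under $Q$. In Model 2, it is also uncorrelated with $u$, so $\beta=(\gamma,0,\dots,0,E(ux_p))$. In each model, $Ex=0$, $I\preceq\Sigma\preceq2I$, $|\mu|\le1$, and $\|\beta\|_0\le s$. Condition (C3) follows from Hölder's inequality, because $x$ and $\epsilon$ are sums of a bounded number of centered sub-Gaussian terms.

**Step 2: the designs.** In each model, the conditional distribution of $y$ given $x$ does not involve $\omega$. Hence $r_\omega=dQ_\omega/dQ$ is a function of $x$ alone. Explicitly, $r_\omega=L_\omega/\bar L$, where $\bar L=\int L_\omega\,d\nu$ and

$$
\log L_\omega=\omega^Tx_T-\frac{\|\omega\|^2}2+\frac{um_\omega-m_\omega^2/2}{\sigma^2},\qquad
m_\omega=\omega^T(x_T-\omega).
$$

The last term of $\log L_\omega$ is omitted in Model 0. The function $L_\omega$ is a density relative to the reference distribution under which $x_T\sim N(0,I)$ and $u\sim N(0,\sigma^2)$ are independent. We use the same formula on the whole ball $\|\omega\|\le\tau$.

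Under the reference distribution, $\log L_\omega$ is a quadratic polynomial in two standard normal variables, with coefficients $O(\tau)$. Every fixed positive or negative moment of $L_\omega$ is thus bounded for large $n$. By Jensen's inequality, so is every fixed negative moment of $\bar L$. The derivative of $\log L_\omega$ in any unit direction is a quadratic polynomial in at most three standard normal variables, with bounded coefficients. Hölder's inequality and integration along segments give

$$
\int r_\omega^3\,dQ\le C,\qquad\|r_\omega-r_{\omega'}\|_{L^2(Q)}\le C\|\omega-\omega'\|.
$$

Define

$$
\tilde r_\omega=\min(r_\omega,n-1)+\int(r_{\omega'}-n+1)_+\,d\nu(\omega').
$$

Then $0\le\tilde r_\omega\le n$, and $\int\tilde r_\omega(x)\,d\nu(\omega)=1$ for every $x$. The preceding bounds imply

$$
\int|\tilde r_\omega-r_\omega|\,dQ\le\frac C{n^2},\qquad
\|\tilde r_\omega-\tilde r_{\omega'}\|_{L^2(Q)}\le C\|\omega-\omega'\|,\qquad
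\|\tilde r_\omega-1\|_{L^2(Q)}\le C\tau .
\tag{S.8}
$$

The design draws one $\omega\sim\nu$, independently of the population. It then includes the units independently, with probabilities $(n/N)\tilde r_\omega(x_i)$. These are at most one because $N\ge n^2$. The design is noninformative, and $\pi_i=n/N$ exactly.

To verify (C2), let $E\exp|f|\le2$, and let $I_i$ be the sample indicators. Given $\omega$, the variables $I_if_i$ are independent and identically distributed. By the Cauchy–Schwarz inequality, for $j\ge2$,

$$
E(|I_if_i|^j\mid\omega)\le(n/N)\|\tilde r_\omega\|_{L^2(Q)}(Ef^{2j})^{1/2}\le C(n/N)2^jj! .
$$

Bernstein's inequality shows that, for $t\le n$, $P_nf$ is within $C(t/n)^{1/2}$ of $\int f\tilde r_\omega\,dQ$, except with probability $2e^{-t}$. By (S.8), this integral is a $C$-Lipschitz function of $\omega$, and its $\nu$-mean is $Ef$. Concentration on the sphere bounds its deviation from $Ef$ by $C\tau(t/k)^{1/2}=C(t/n)^{1/2}$, again except with probability $2e^{-t}$.

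Thus (C2) holds. With their designs, Models 0 and 1 belong to $\mathcal C_{\rm lin}$, and Model 2 belongs to $\mathcal C$.

**Step 3: a simpler experiment.** Consider the following scheme. Draw $\omega\sim\nu$, and draw $S$ by Bernoulli sampling with probability $n/N$. Generate the sampled units independently from $Q_\omega$, and the other units independently from $Q$.

Given $\omega$, both this scheme and the actual one are products over units. By (S.8), their squared Hellinger distance is at most

$$
n\int|\tilde r_\omega-r_\omega|\,dQ+\frac{n^2/N}{1-n/N}\int(\tilde r_\omega-1)^2\,dQ\le C(n^{-1}+\tau^2)\to0 .
$$

The bound is uniform in all parameters. We may therefore compute limiting probabilities in either scheme.

**Step 4: the models cannot be distinguished.** Assign independent priors. Let $\gamma\sim N(0,I_k)$, let the support of $v$ be a uniform $k$-subset, and let the $\theta_j$ be uniform on $[0,1)$. Put $b=\gamma+\kappa\omega$, and let $\mathcal O$ consist of the observed data together with $b$. We show that the distributions of $\mathcal O$ under the three models differ by $o(1)$ in total variation.

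Use the scheme of Step 3. Represent each nonsampled unit by (S.7) with its own $\omega_i\sim\nu$, and set $\omega_i=\omega$ for $i\in S$. Let

$$
\mathcal L=\{S,\ (\omega_i,z_i,e_i)_{i\in U},\ b\}.
$$

Given $\omega$ and the other components of $\mathcal L$, we have $b\sim N(\kappa\omega,I_k)$. So the distributions of $\mathcal L$ in the three models differ by at most $\tau$ in total variation.

By (S.7), the sampled $(x_{i,T},y_i)$ and the total $X_T$ are the same functions of $\mathcal L$ in all three models. The remaining data are equivalent to a matrix $\mathbf B$. Its rows are $x_{i,T^c}$, for $i\in S$, and one further row

$$
(N-|S|)^{-1/2}\sum_{i\notin S}x_{i,T^c}.
$$

In Model 0, given $\mathcal L$, the entries of $\mathbf B$ are independent standard normal variables.

In Model 1, $\mathbf B$ is such a matrix plus $av^T$, where $a$ is a function of $\mathcal L$. Given $S$, the $|S|+1$ entries of $a$ are independent $N(0,\tau^2+\rho^2\sigma^2)$ variables. Hence $\|a\|^2\le2n\rho^2=\alpha k\log p$ with high probability.

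Let $v'$ be an independent copy of $v$. On this event, one plus the conditional chi-squared divergence from Model 0 equals

$$
E\exp(\|a\|^2v^Tv')\le\Big(1+\frac{kp^\alpha}{p-k}\Big)^k\le\exp(2p^{-\alpha})\to1 .
$$

The first inequality holds because $kv^Tv'$ is hypergeometric, so its moment generating function is at most the corresponding binomial one (Hoeffding (1963, Theorem 4)). The second uses $k\le p^{1/2-\alpha}$.

In Model 2, the labels $J_i$, for $i\in U$, are distinct except with probability $N^2/M\to0$. Given distinct labels and $\mathcal L$, the variables $\mathrm{frac}\{F(u_i)+\theta_{J_i}\}$ are independent and uniform. So the conditional distribution of $\mathbf B$ is within $N^2/M$ of that in Model 0. This proves the claim.

**Step 5: the oracle estimators are separated.** The quantity $V=P_ny-b^TD_T$ is a function of $\mathcal O$. Define

$$
\Lambda=n^{1/2}(\hat Y^*/N-V)=n^{1/2}\big(\kappa\omega^TD_T-\beta_{T^c}^TD_{T^c}\big).
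$$

In Model 0, $\Lambda=0$.

Below, $\zeta_n$ denotes an asymptotically standard normal variable. In the actual scheme, the population is independent of $\omega$. Hence $\omega^TX_T/N=O_p(\tau N^{-1/2})$, and in Model 1, $v^TX_{T^c}/N=O_p(N^{-1/2})$. For sampled units in the scheme of Step 3, $\omega^Tx_T=\tau^2+\omega^Tz$. It follows that in Model 1,

$$
\Lambda=n^{1/2}\rho\{\tau^2\hat a-P_nu^\circ+O_p(N^{-1/2})\}=\rho\{n^{-1/2}k-\zeta_n+o_p(1)\}.
$$

In Model 2,

$$
\Lambda=n^{1/2}\{\tau^2\hat a+P_n(\omega^Tz)+o_p(\tau^2)\}=n^{-1/2}k\{1+k^{-1/2}\zeta_n+o_p(1)\}.
$$

Let $\delta_1=c'\rho(1+n^{-1/2}k)$ and $\delta_2=c'n^{-1/2}k$, where $c'$ is a small absolute constant. Write $\bar P_j$ for probability in Model $j$, averaged over the priors. For large $n$, the two expansions give

$$
\bar P_j(|\Lambda|>2\delta_j)\ge0.9,\qquad j=1,2 .
$$

For any estimator $\hat Y$, let $A_j=\{n^{1/2}|\hat Y/N-V|\le\delta_j\}$. This event is determined by $\mathcal O$ and the estimator's own randomization. Therefore, by Step 4,

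$$
\bar P_0\{|R(\hat Y)|>\delta_j\}+\bar P_j\{|R(\hat Y)|>\delta_j\}
\ge\bar P_0(A_j^c)+\bar P_j(A_j)-0.1\ge0.9-o(1),
$$

uniformly in $\hat Y$. One of the two probabilities thus exceeds $1/3$. Each is an average over the priors, so the bound $1/3$ also holds for some fixed parameter value.

Since $\delta_1\ge cr_1$, the case $j=1$ proves the first assertion. Since $\mathcal C_{\rm lin}\subset\mathcal C$ and $\max(\delta_1,\delta_2)\ge cr_2$, the second follows as well. ∎
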